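# Composite 0–1 Fractional Programming with Nearly Monotone Supermodular Functions: A Larger Polynomial Class and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the problem $\max_{x\in\{0,1\}^n} \frac{\varphi\circ v(x)}{\rho\circ w(x)}$, where $v$ and $-w$ are integer-valued and supermodular, $\varphi$ is convex and increasing, $\rho$ is concave, increasing and positive, the optimal value is nonnegative, and objective values can be compared efficiently. Hansen and Meyer solved it in polynomial time under an additional assumption, whose main case is that $v$ or $w$ is monotone. We weaken this assumption. Call $u(x)-u(y)$ a *drop* of $u$ if $x\le y$ and the difference is nonnegative. If some nontrivial linear combination of $v$ and $w$ has at most $\kappa$ distinct drops, then $O(n\kappa)$ supermodular maximizations solve the problem; monotonicity is the case $\kappa=1$. More generally, $O(((n+1)\kappa)^s)$ maximizations suffice if the drops can be covered at $s$ successive scales by $\kappa$ intervals per scale. The optimal solutions of the underlying parametric problem need not be nested, and the proof rests on an inequality for their joins. The exponent of $\kappa$ is optimal in the evaluation oracle model, and also for explicit data under the Strong Exponential Time Hypothesis. With no additional assumption the problem is NP-hard, already for $v$ quadratic, $w$ linear, $\varphi(t)=t$ and $\rho(t)=\sqrt t$.

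**Keywords** 0–1 fractional programming • Supermodular function • Parametric optimization • Breakpoints • NP-hardness

## 1 Introduction

Let $B_n=\{0,1\}^n$. This paper is about the problem

$$(CFP)\qquad \max_{x\in B_n}\ \frac{\varphi\circ v(x)}{\rho\circ w(x)},$$

where $v$ and $w$ are real functions on $B_n$, and $\varphi$ and $\rho$ are real functions on the intervals $\mathrm{conv}\,v(B_n)$ and $\mathrm{conv}\,w(B_n)$. The problem was introduced by Hansen and Meyer [12], and we keep their labels for the assumptions. Three of these are basic:

- (C1) $\rho$ is strictly positive;
- (C2) $v$ and $w$ can be evaluated, and the objective values of two points compared, in polynomial time;
- (C3) $v$ and $w$ are integer-valued.

The assumptions on $\varphi$ and $\rho$ depend on the sign of the optimal value. They are either

- (C4) $\varphi(v(x))\ge 0$ for some $x$;
- (C5) $\varphi$ and $\rho$ are increasing;
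- (C6) $\varphi$ is convex and $\rho$ is concave;

or

- (C4') $\varphi(v(x))<0$ for every $x$;
- (C5') $\varphi$ is increasing and $\rho$ is decreasing;
- (C6') both $\varphi$ and $\rho$ are convex.

The next assumption makes the function $\Phi(\lambda)=\max_{x\in B_n} (v(x)-\lambda w(x))$ computable in polynomial time for $\lambda>0$:

- (C7) $v$ is supermodular and $w$ is submodular.

We call an instance *admissible* if it satisfies (C1)–(C3), (C7), and either (C4)–(C6) or (C4')–(C6'). Let $X^+\subseteq B_n$ contain one defining point for each linear piece of $\Phi$ on $(0,+\infty)$. An admissible instance has an optimal solution in $X^+$, so the issue is the size of this set. Theorems 1 and 2 of [12] state that an admissible instance is solvable in polynomial time if it satisfies (C8), that is, one of:

- (C8a) $v$ or $w$ has polynomially many values;
- (C8b) both $v$ and $w$ are linear;
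- (C8c) $v$ or $w$ is monotone, and no two distinct comparable points have the same image under $(v,w)$.

These conditions are fragile. For example, if we add the cut function of an unweighted graph to an increasing linear function with large coefficients, the sum is in general neither monotone nor linear, and it can have exponentially many values. We show that a much weaker property suffices.

For a real function $u$ on $B_n$, define its set of *drops*

$$D(u)=\{u(x)-u(y)\ :\ x\le y,\ u(x)\ge u(y)\}.$$

This set contains $0$, and it equals $\{0\}$ exactly when $u$ is increasing.

**Definition 1.** Let $s,\kappa\ge1$ be integers. A function $u$ is *$(s,\kappa)$-monotone* if there are numbers $0=r_0\le r_1\le\dots\le r_{s-1}<r_s=+\infty$ such that, for each $i=1,\dots,s$, at least one of the sets $D(u)\cap[0,r_i]$ and $D(-u)\cap[0,r_i]$ can be covered by $\kappa$ closed intervals of length $r_{i-1}$.

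Thus $u$ is $(1,\kappa)$-monotone when $u$ or $-u$ has at most $\kappa$ distinct drops, and $(1,1)$-monotone when it is monotone. Larger values of $s$ allow exponentially many drops. We replace (C8) by:

- (C9) the variables can be partitioned into blocks so that $v=\sum_b v_b$ and $w=\sum_b w_b$, where $v_b$ and $w_b$ depend only on block $b$, and for each block the function $\alpha_bv_b+\beta_bw_b$ is $(s,\kappa)$-monotone for some $(\alpha_b,\beta_b)\ne(0,0)$.

The main case is that of a single block. Our principal result is the following.

**Theorem 1.** *If an admissible instance satisfies (C9), then $|X^+|\le 4((n+1)\kappa)^s$, and problem (CFP) can be solved with $O(((n+1)\kappa)^s)$ supermodular maximizations and comparisons of objective values. The running time is polynomial when $s$ is fixed and $\kappa$ is polynomially bounded. The algorithm need not know $s$, $\kappa$, the blocks or the coefficients $\alpha_b,\beta_b$.*

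Here "polynomial" refers to $n$ and the binary size of the values of $v$ and $w$. Each case of (C8) implies (C9) with $s=1$ and polynomial $\kappa$, so Theorem 1 contains both main theorems of [12]. It also applies whenever $v$ or $w$ is monotone up to a polynomially bounded additive error, however large its values are.

Two further results limit what can be improved.

**Theorem 2.** *Fix $s\ge1$, and consider admissible instances in which $\varphi(t)=t$ and $w$ is linear and $(s,\kappa)$-monotone.*

*a) Let $\kappa\ge2$ be a power of two and let $n=2s\log_2\kappa$. An algorithm that accesses $v$ only through evaluations, and solves every such instance with probability at least $2/3$, needs at least $\frac23\kappa^s-1$ evaluations in the worst case.*

*b) Suppose that $v$ is given as a multilinear polynomial, and $\rho$ by a circuit computing it at integers. Under the Strong Exponential Time Hypothesis, there is no $\varepsilon>0$ for which all such instances can be solved in time $\kappa^{s-\varepsilon}$ times a polynomial in the input size.*

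**Theorem 3.** *Fix a rational number $\gamma<1$ with $\gamma\ne0$, and let $\varphi(t)=t$ and $\rho(t)=t^\gamma$. Then (CFP) is NP-hard on admissible instances in which $v$ is quadratic and $w$ is linear and strictly positive.*

Section 2 fixes the terminology and reviews earlier work. Section 3 recalls the algorithm, bounds the number of breakpoints and proves Theorem 1. Section 4 gives two applications. Section 5 proves Theorems 2 and 3 and describes some extensions, and Sect. 6 concludes.

## 2 Definitions and Related Works

### 2.1 Supermodularity

Vectors are ordered componentwise. The *meet* $x\wedge y$ and the *join* $x\vee y$ are the componentwise minimum and maximum, and $|x|$ is the number of ones in $x$. The words "increasing" and "decreasing" are used in the weak sense, and a linear function may have a constant term.

A function $f$ on $B_n$ is *supermodular* if

$$f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)\qquad\text{for all }x,y\in B_n,$$

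and *submodular* if $-f$ is supermodular. Equivalently, $f$ is supermodular when all its second differences in two distinct variables are nonnegative. In particular, a multilinear polynomial whose nonlinear terms have nonnegative coefficients is supermodular.

A supermodular function given by an evaluation oracle can be maximized in strongly polynomial time; see, e.g., Orlin [18]. If the function is quadratic, one minimum cut computation on $n+2$ nodes suffices [2].

### 2.2 Parametric Problems

The classical way to bound the number of pieces of $\Phi$ is to show that optimal solutions can be chosen to form a chain. Topkis [20] proved this under a hypothesis that here amounts to the monotonicity of $w$. Gallo, Grigoriadis and Tarjan [7] used the chain structure to obtain a fast algorithm for parametric cuts, and Fleischer and Iwata [6] did so for general submodular functions. Granot, McCormick, Queyranne and Tardella [10] give a general framework, and further classes, in which minimum cuts are nested.

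After a change of parameter, the case $s=\kappa=1$ of our bound follows from Topkis' theorem. The new cases are those with $s>1$ or $\kappa>1$, where a chain of optimal solutions need not exist. Eppstein [5] also obtains polynomial bounds without nested solutions, for the parametric closure problem. He restricts the underlying partial order, whereas we restrict the values of one function and leave the other an arbitrary supermodular function.

In the other direction, Carstensen [3] constructed parametric cut problems with exponentially many breakpoints. Allman, Lo and McCormick [1] showed that with two parameters there can be exponentially many optimal cuts even under monotonicity. See Nemesch et al. [17] for a survey.

### 2.3 Nonlinear Functions of Two Criteria

It is a standard principle that a quasiconvex function of two criteria is maximized at a vertex of the convex hull of the attainable pairs [5]. Hansen and Meyer [12] use this approach for (CFP). Kawase and Miyauchi [14] use it for the densest subgraph problem with a concave size function, where $w(x)=|x|$.

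Over general polytopes such problems are hard. Pardalos and Vavasis [19] proved this for quadratic programs with one negative eigenvalue, and Matsui [16] for the minimization of a product of two positive linear functions. The proof of Theorem 3 borrows their idea of using geometric weights to place 0–1 vectors on a parabola. For the product of two capacities over source–sink cuts, Goyal, Genc-Kaya and Ravi [9] give a fully polynomial approximation scheme. Klimm, Lippke and Warode [15] recently proved NP-hardness of a different problem with exponentially many breakpoints, arising in contract design over polymatroids.

## 3 The Algorithm and a New Bound

Sections 3.1 and 3.2 recall the method of [12], with short proofs for completeness. The new argument is in Sect. 3.3. All instances in this section are admissible.

### 3.1 Description

Call $(w(x),v(x))$ the *image* of $x$, and let

$$\mathcal P=\mathrm{conv}\{(w(x),v(x)):x\in B_n\}+\{(b,a):b\ge0,\ a\le0\}.$$

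The vertices of the polyhedron $\mathcal P$ are the images $(b,a)$ that are the unique maximizer of $a-\lambda b$, among all images, for some $\lambda>0$. Uniqueness then holds on an open interval of values of $\lambda$. The vertices thus correspond to the linear pieces of $\Phi$ on $(0,+\infty)$, and $X^+$ consists of one preimage of each vertex.

> Step 1. Compute $X^+$ by the method of Eisner and Severance [4].
>
> Step 2. Return a point of $X^+$ with largest objective value.

**Proposition 1.** *Step 1 can be performed with at most $2|X^+|$ supermodular maximizations and $O(n+|X^+|)$ further evaluations and arithmetic operations, all on numbers of polynomial size.*

*Proof.* The increments of a supermodular function in one variable lie between its increments at the bottom and at the top of the cube. Hence $O(n)$ evaluations give an integer $M\ge1$ of polynomial size that bounds $|v|$ and $|w|$.

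Let $\lambda=a/b$ with $a,b$ positive integers. The function $(2M+1)(bv-aw)-w$ is supermodular. Its maximizers are the maximizers of $v-\lambda w$ with least $w$, so they map to a vertex of $\mathcal P$.

The slope between two vertices is a ratio of integers in $[1,2M]$. Therefore $\lambda=2M+1$ and $\lambda=1/(2M+1)$ give the first and the last vertex. Given two distinct vertices, take for $\lambda$ the slope of the segment joining them. The maximization either shows that this segment is an edge, or returns a new vertex between the two. In the second case we recurse on both sides. Each maximization after the first two finds a new edge or a new vertex, which gives the bound. ∎

### 3.2 Correctness

**Proposition 2.** *The set $X^+$ contains an optimal solution of (CFP).*

*Proof.* Let $x^*$ be optimal, with value $\theta$. Then $\theta\ge0$ under (C4) and $\theta<0$ under (C4'). In both cases the function $H(b,a)=\varphi(a)-\theta\rho(b)$ is convex, increasing in $a$ and decreasing in $b$. It vanishes at the image of $x^*$.

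This image belongs to $\mathcal P$, so some convex combination $(b,a)$ of vertices satisfies $b\le w(x^*)$ and $a\ge v(x^*)$. Then $H(b,a)\ge0$, and by convexity $H\ge0$ at some vertex. By (C1), the corresponding point of $X^+$ has objective value at least $\theta$. ∎

### 3.3 The Number of Breakpoints

Let $u$ be a real function on $B_n$. A list $x^0,\dots,x^m$ of points of $B_n$ is a *$u$-sequence* if $u(x^0)<\dots<u(x^m)$, and there are a function $g$ and numbers $t_0<\dots<t_m$ such that each function

$$h_j=g+t_ju$$

is supermodular and attains its maximum at $x^j$. The *spread* of the sequence is $u(x^m)-u(x^0)$. A nonempty subsequence of a $u$-sequence is a $u$-sequence. A $u$-sequence read backwards is a $(-u)$-sequence with the same spread.

The following lemma takes the place of the chain property. It makes no monotonicity assumption on $u$.

**Lemma 1.** *Every $u$-sequence satisfies*

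$$u(x^0)\ \le\ u(x^0\vee x^1\vee\dots\vee x^m)\ \le\ u(x^m).\tag{1}$$

*Proof.* We may assume $m\ge1$. Put

$$z^j=x^j\vee\dots\vee x^m,\qquad G_j=h_m(x^m)-h_m(z^j),\qquad \eta_j=t_m-t_j .$$

Then $G_j\ge0$ because $x^m$ maximizes $h_m$. Moreover $G_m=0$ and $\eta_0>\dots>\eta_{m-1}>0$.

Let $j<m$. We have $z^j=x^j\vee z^{j+1}$. As in Topkis' argument, the supermodularity of $h_j$ and the optimality of $x^j$ give

$$h_j(z^j)-h_j(z^{j+1})\ \ge\ h_j(x^j)-h_j(x^j\wedge z^{j+1})\ \ge\ 0 .$$

Since $h_m=h_j+\eta_ju$, it follows that

$$G_{j+1}-G_j=h_m(z^j)-h_m(z^{j+1})\ \ge\ \eta_j\big(u(z^j)-u(z^{j+1})\big).$$

Divide by $\eta_j$, add over $j$, and sum by parts:

$$u(z^0)-u(x^m)\ \le\ \sum_{j=0}^{m-1}\frac{G_{j+1}-G_j}{\eta_j}
=-\frac{G_0}{\eta_0}-\sum_{j=1}^{m-1}G_j\Big(\frac1{\eta_j}-\frac1{\eta_{j-1}}\Big)\ \le\ 0 .$$

This is the right inequality in (1). Applying it to the reversed sequence and to $-u$ gives the left one. ∎

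The points of a $u$-sequence need not be nested, but their successive joins are. By Lemma 1, the value of $u$ at each point exceeds its value at the current join by a drop. This allows us to count the points.

**Proposition 3.** *If $u$ is $(s,\kappa)$-monotone, then every $u$-sequence has at most $((n+1)\kappa)^s$ terms.*

*Proof.* Let $r_0,\dots,r_s$ be as in Definition 1. We show by induction on $i$ that a $u$-sequence of spread at most $r_i$ has at most $((n+1)\kappa)^i$ terms. For $i=0$ the spread is zero, so there is only one term.

Let $i\ge1$. By reversal, the assertions for $u$ and for $-u$ are equivalent at every level. We may therefore assume that $D(u)\cap[0,r_i]$ is covered by intervals $J_1,\dots,J_\kappa$ of length $r_{i-1}$.

Take a $u$-sequence $x^0,\dots,x^m$ of spread at most $r_i$, and put $y^j=x^0\vee\dots\vee x^j$. Lemma 1, applied to $x^0,\dots,x^j$, gives

$$0\ \le\ u(x^j)-u(y^j)\ \le\ u(x^j)-u(x^0)\ \le\ r_i .$$

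As $x^j\le y^j$, the number $u(x^j)-u(y^j)$ belongs to $D(u)\cap[0,r_i]$. It therefore lies in some interval $J_{\ell(j)}$.

Group the indices $j$ according to the pair $(y^j,\ell(j))$. The points $y^j$ form a chain in $B_n$, so there are at most $(n+1)\kappa$ groups. In the group of a pair $(y,\ell)$, all values $u(x^j)$ lie in the interval $u(y)+J_\ell$. The group is thus a $u$-sequence of spread at most $r_{i-1}$, and by induction it has at most $((n+1)\kappa)^{i-1}$ terms. This completes the induction, and $i=s$ gives the result. ∎

It remains to relate $X^+$ to $u$-sequences.

**Lemma 2.** *Let $u=\alpha v+\beta w$ with $(\alpha,\beta)\ne(0,0)$. Then $X^+$ can be partitioned into at most two $u$-sequences. One suffices if $\alpha\beta\ge0$.*

*Proof.* With $g=\alpha w-\beta v$ we have

$$(\alpha^2+\beta^2)(v-\lambda w)=-(\beta+\alpha\lambda)\,g+(\alpha-\beta\lambda)\,u.\tag{2}$$

For each $x\in X^+$ choose $\lambda_x>0$ at which the image of $x$ is the unique optimal image, and such that $\beta+\alpha\lambda_x\ne0$. This is possible because the last condition excludes at most one value. The numbers $\lambda_x$ are distinct. Split $X^+$ into classes according to the sign $\epsilon$ of $\beta+\alpha\lambda_x$. If $\alpha\beta\ge0$, only one sign occurs.

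By (2), within one class the function $v-\lambda_xw$ is a positive multiple of $-\epsilon g+t(\lambda_x)u$, where

$$t(\lambda)=\epsilon\,\frac{\alpha-\beta\lambda}{\beta+\alpha\lambda}.$$

Hence $-\epsilon g+t(\lambda_x)u$ is supermodular and is maximized at $x$. The map $t$ is injective because $\alpha^2+\beta^2\ne0$. Order the class by increasing $t(\lambda_x)$. If $x$ precedes $x'$, each of them is strictly better than the other for its own function. Adding these two inequalities gives

$$\big(t(\lambda_{x'})-t(\lambda_x)\big)\big(u(x')-u(x)\big)>0 .$$

So $u$ is strictly increasing along the class, which is therefore a $u$-sequence. ∎

Proposition 3 and Lemma 2 together give:

**Proposition 4.** *If $\alpha v+\beta w$ is $(s,\kappa)$-monotone for some $(\alpha,\beta)\neq(0,0)$, then $|X^+|\le2((n+1)\kappa)^s$. If $v$ or $w$ is $(s,\kappa)$-monotone, then $|X^+|\le((n+1)\kappa)^s$.*

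The proof of Proposition 4 uses no assumption on the instance other than (C7).

### 3.4 Polynomially Solvable Instances

*Proof of Theorem 1.* Let block $b$ have $n_b\ge1$ variables. Up to additive constants, $v_b$ and $-w_b$ are restrictions of $v$ and $-w$, so they are supermodular. The function $\Phi$ is the sum of the corresponding functions $\Phi_b$, and each breakpoint of $\Phi$ is a breakpoint of some $\Phi_b$. Proposition 4 and the inequality $\sum_b(n_b+1)\le2n$ give

$$|X^+|\le\sum_b2((n_b+1)\kappa)^s\le4((n+1)\kappa)^s .$$

The theorem now follows from Propositions 1 and 2. ∎

Here are some ways to verify Definition 1.

**Proposition 5.** *Let $u$ be a real function on $B_n$.*

*a) If $u$ has at most $K$ values, it is $(1,K^2)$-monotone.*

*b) If $u$ is integer-valued, $\delta$ is an integer, and $u(x)\le u(y)+\delta$ whenever $x\le y$, then $u$ is $(1,\delta+1)$-monotone.*

*c) If the positive drops of $u$ lie in $s$ intervals $[a_i,Ra_i]$, where $a_i>0$ and $R\ge1$ is an integer, then $u$ is $(s+1,2R)$-monotone.*

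*d) Suppose that $u$ is linear and that its coefficients form $s$ successive groups, each of constant sign. If every coefficient exceeds, in absolute value, twice the sum of the absolute values in all earlier groups, then $u$ is $(s,1)$-monotone.*

*Proof.* Parts a) and b) follow by counting the drops.

For c), assume $a_1\le\dots\le a_s$. Take $r_i=a_i/2$ for $1\le i\le s$ and $r_{s+1}=+\infty$. Then $D(u)\cap[0,r_1]=\{0\}$. For $1\le i\le s$, the set $D(u)\cap[0,r_{i+1}]$ lies in $[0,Ra_i]$, which is covered by $2R$ intervals of length $r_i$.

For d), let $r_i$, for $i<s$, be the sum of the absolute values in groups $1,\dots,i$. A sum of coefficients that involves a group later than $i$ has absolute value greater than $r_i$. Hence a drop of $u$ or $-u$ of size at most $r_i$ involves only the first $i$ groups. If group $i$ is positive, we get $D(u)\cap[0,r_i]\subseteq[0,r_{i-1}]$. If it is negative, the same inclusion holds for $D(-u)$. ∎

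We can now check that (C8) implies (C9) with $s=1$ and polynomial $\kappa$. For (C8a), use Proposition 5a). For (C8b), take blocks of size one, since every function of one binary variable is monotone. Condition (C8c) gives $\kappa=1$, and its second half is not needed.

## 4 Applications

### 4.1 Selecting a Cluster with a Boundary Cost

Consider $n$ objects with similarities $c_{ij}\ge0$, scores $b_i$ of either sign, and costs $a_i\ge0$. There is also a fixed cost $a_0\ge1$. All these numbers are integers of arbitrary size. A graph $G$ with $m$ edges is given on the objects, and each edge leaving the selected cluster costs one unit. The problem is

$$\max_{x\in B_n}\ \frac{\sum_{i<j}c_{ij}x_ix_j+\sum_ib_ix_i}{\sqrt{a_0+\sum_ia_ix_i+\sum_{ij\in G}|x_i-x_j|}}.\tag{3}$$

Let $v$ be the numerator and $w$ the expression under the root. If the scores have both signs, $v$ is not monotone. If $a_i=0$ for some non-isolated vertex, $w$ is neither monotone nor linear. Both functions can have exponentially many values, so (C8) fails in general.

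**Proposition 6.** *Problem (3) can be solved with $O(n^4(m+1))$ arithmetic operations.*

*Proof.* Take $\varphi(t)=t$ and $\rho(t)=\sqrt t$. The instance is admissible: $v(0)=0$, and two objective values are compared by checking signs and squaring. The cut term lies between $0$ and $m$, so every drop of $w$ is at most $m$. Propositions 4 and 5b) give $|X^+|\le(n+1)(m+1)$. Each maximization in Proposition 1 is a minimum cut problem on $n+2$ nodes and takes $O(n^3)$ operations. ∎

### 4.2 Linear Denominators with Coefficients of Both Signs

Hansen and Meyer [12, Sect. 6] ask whether $\Phi$ always has polynomially many breakpoints when $v$ is quadratic and supermodular and $w$ is linear. Let $\delta$ be the sum of the absolute values of the negative coefficients of $w$. Propositions 4 and 5b) give

$$|X^+|\le(n+1)(\delta+1)\tag{4}$$

for every supermodular $v$, whatever the positive coefficients are. The same holds with the two signs exchanged. The next example shows that (4) is asymptotically exact when $\delta=o(n)$.

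**Example 1.** Let $1\le\kappa\le n$, and write $x=(z,q)$ with $z\in B_{n-\kappa+1}$ and $q\in B_{\kappa-1}$. Put $C=4\kappa n+1$ and

$$w=2\kappa|z|-|q|,\qquad v=Cw-4\kappa^2\sum_i(2i-1)z_i+4\kappa|z||q|-\sum_j(2j-1)q_j .$$

The function $v$ is quadratic and supermodular, and $\delta=\kappa-1$.

We have $\sum_i(2i-1)z_i\ge|z|^2$, with equality when the ones of $z$ precede its zeros, and likewise for $q$. Hence $v\le Cw-w^2$, with equality at $(n-\kappa+2)\kappa$ points whose values of $w$ are distinct. The image of each such point $x$ is the unique optimal image for $\lambda=C-2w(x)>0$. Therefore

$$(n-\kappa+2)\kappa\le|X^+|\le(n+1)\kappa .$$

By Proposition 5d), $w$ is also $(2,1)$-monotone. The choice $\kappa=\lceil n/2\rceil$ shows that the order $n^2$ given by Proposition 4 for such functions is attained.

For exponentially large $\delta$, Sect. 5.1 gives instances with $v$ quadratic, $w$ linear and $|X^+|\ge\delta+1=2^{n/2}$. Thus (4) is tight up to the factor $n+1$ in that range, and the unrestricted question has a negative answer.

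## 5 Discussions: Limitations and Extensions

Both lower bounds use $n=2k$ variables $p_i,q_i$, for $i=0,\dots,k-1$, where $q_i$ is meant to be the complement of $p_i$. This doubling of variables is familiar from roof duality [2, 11]. Put

$$d_i=p_i-q_i,\qquad e_i=p_i+q_i-1 .$$

Exactly one of $d_i$ and $e_i$ is nonzero, and it equals $\pm1$. A point is *consistent* if all $e_i$ vanish. For $i\ne j$,

$$e_ie_j-d_id_j=2p_iq_j+2q_ip_j-p_i-q_i-p_j-q_j+1,\tag{5}$$

so this function is supermodular.

### 5.1 Optimality of the Exponent

We need an instance whose number of pieces matches the number of drops of $w$. Let $R=2^{k+3}$ and

$$Y=\sum_i2^id_i,\qquad g=\sum_{j<i}R^i2^j(e_ie_j-d_id_j).$$

By (5), $g$ is supermodular. For $\sigma\in\{-1,1\}^k$, let $x^\sigma$ be the consistent point with $d=\sigma$, and let $\ell_\sigma=\sum_iR^i\sigma_i$.

**Lemma 3.** *The point $x^\sigma$ is the unique maximizer of $g+\ell_\sigma Y$ on $B_{2k}$.*

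*Proof.* Put $Y_i=\sum_{j<i}2^jd_j$ and $Z_i=\sum_{j<i}2^je_j$, so that $|Y_i|+|Z_i|\le2^i-1$. Then $g+\ell_\sigma Y=\sum_iR^if_i$, where

$$f_i=\sigma_iY+e_iZ_i-d_iY_i=\sigma_i\sum_{j>i}2^jd_j+\Big[2^i\sigma_id_i+(\sigma_i-d_i)Y_i+e_iZ_i\Big].$$

The bracket equals $2^i$ if $d_i=\sigma_i$. It is at most $-2^i+2|Y_i|\le2^i-2$ if $d_i=-\sigma_i$, and at most $|Y_i|+|Z_i|\le2^i-1$ if $d_i=0$.

Let $x\ne x^\sigma$, and let $i$ be the largest index with $d_i\ne\sigma_i$. Then $f_h(x)=f_h(x^\sigma)$ for $h>i$, and $f_i(x)\le f_i(x^\sigma)-1$. Since $|f_h|<2^{k+1}$ everywhere,

$$\sum_hR^h\big(f_h(x)-f_h(x^\sigma)\big)\le-R^i+2^{k+2}\,\frac{R^i-1}{R-1}\le-1 .\qquad∎$$

Define the concave function

$$\Gamma(b)=\min_\sigma\big\{g(x^\sigma)+\ell_\sigma\,(Y(x^\sigma)-b)\big\}.$$

By Lemma 3 and integrality,

$$g(x)=\Gamma(Y(x))\ \text{ if $x$ is consistent},\qquad g(x)\le\Gamma(Y(x))-1\ \text{ otherwise}.\tag{6}$$

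The function $\Gamma$ can be evaluated in time polynomial in $k$ at each integer of $[-(2^k-1),2^k-1]$. Indeed, $\sigma\mapsto Y(x^\sigma)$ is a bijection onto the odd integers of this interval, and it is inverted by binary expansion. At $b=Y(x^\sigma)$, Lemma 3 shows that $\sigma$ alone attains the minimum. Each $\sigma$ attains the minimum on an interval of values of $b$. So at an even integer, only the two vectors $\sigma$ belonging to the neighbouring odd integers can attain it.

Now let $F$ be an integer-valued supermodular function, and let $C$ be an integer with $|F|<C$. Define an instance $I(F,C)$ by $\varphi(t)=t$, $w=Y$ and

$$v=C\,(g+R^kY+R^{k+1})+F,\qquad \rho(b)=C\,(\Gamma(b)+R^kb+R^{k+1}).$$

**Proposition 7.** *The instance $I(F,C)$ is admissible, provided that $F$ can be evaluated in polynomial time. Its objective value exceeds $1$ exactly at the consistent points where $F>0$. If $2^k=\kappa^s$, then $w$ is $(s,\kappa)$-monotone.*

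*Proof.* The function $v$ is supermodular. The function $\rho$ is concave, and it is increasing because $|\ell_\sigma|<R^k$. We have $|g|\le2^kR^k$, and $|\Gamma(b)|\le3\cdot2^kR^k$ for $|b|\le2^k$. Since $R^{k+1}=8\cdot2^kR^k$, both $v$ and $\rho$ are positive. Together with the evaluation procedure for $\Gamma$, this proves admissibility.

By (6), $v-\rho\circ w$ equals $F$ at consistent points, and is at most $F-C<0$ elsewhere. This proves the second assertion.

Finally, $D(w)=\{0,1,\dots,2^k-1\}$. Take $r_i=\kappa^i-1$ for $i<s$. For each $i=1,\dots,s$, the integers from $0$ to $\kappa^i-1$ are covered by $\kappa$ intervals of length $r_{i-1}$. ∎

In $I(0,1)$ the function $v$ is quadratic, and $x^\sigma$ is the unique maximizer of $v-\lambda w$ for $\lambda=R^k-\ell_\sigma>0$. Hence $|X^+|\ge2^k=\delta+1$, as announced in Sect. 4.2.

*Proof of Theorem 2.* a) Let $2^k=\kappa^s$. Let $F_\sigma$ be obtained from $|x|^2-k^2$ by adding $1$ at the single point $x^\sigma$. The second differences of $|x|^2$ equal $2$, and the modification changes each of them by at most $1$. So $F_\sigma$ is supermodular. Every consistent point has $|x|=k$. By Proposition 7, $x^\sigma$ is therefore the unique optimal solution of $I(F_\sigma,3k^2+2)$.

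These $2^k$ instances have the same $\varphi$, $\rho$ and $w$. In each of them, $v$ differs from one common function only at $x^\sigma$. Consider a deterministic algorithm limited to $T$ evaluations, and run it with the answers of the common function. It can be correct for $\sigma$ only if $x^\sigma$ is one of the points evaluated in this run, or is the output of the run. For uniformly random $\sigma$ it thus succeeds with probability at most $(T+1)/2^k$. By averaging, the same bound holds for randomized algorithms. Hence $T\ge\frac23\kappa^s-1$.

b) The Strong Exponential Time Hypothesis [13] states that for every $\varepsilon'>0$ there is an $r$ such that satisfiability of $r$-CNF formulas with $k$ variables cannot be decided in time $O(2^{(1-\varepsilon')k})$.

Take such a formula with $m\ge1$ distinct clauses. Add fewer than $s$ unused variables so that $s$ divides $k$, and put $\kappa=2^{k/s}$. For each clause, and each assignment of its variables that satisfies it, form the monomial containing $p_i$ for every true variable and $q_i$ for every false one. Let $F$ be the sum of all these monomials minus $m-1$. Then $F$ is supermodular and $|F|<2^rm+1$.

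At a consistent point, $F$ is the number of clauses satisfied by $p$ minus $m-1$. By Proposition 7, the formula is satisfiable if and only if the optimal value of $I(F,2^rm+1)$ exceeds $1$. For fixed $r$, this instance is constructed in time polynomial in $k$. An algorithm as in the statement would therefore decide satisfiability in time $2^{(1-\varepsilon/s)k}k^{O(1)}$ for every fixed $r$, contrary to the hypothesis. ∎

### 5.2 NP-Hardness Without an Additional Assumption

The function $\rho$ of Sect. 5.1 was built for the purpose. We now show that hardness persists for fixed power functions.

*Proof of Theorem 3.* We reduce from MAX CUT [8]. We are given a graph $G$ with vertices $0,\dots,k-1$ and $m$ edges, and an integer $c$ with $1\le c\le m$. The question is whether $G$ has a cut with at least $c$ edges. Let $K=2m+2$, $a_i=3^iK$ and $S=\sum_ia_i$. In this proof we put

$$Y=\sum_ia_id_i,\qquad \Pi=2\sum_ia_i^2e_i^2-\Big(\sum_ia_ie_i\Big)^2 .$$

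Since $d_i^2+e_i^2=1$,

$$-Y^2-\Pi=-\sum_ia_i^2+2\sum_{j<i}a_ia_j(e_ie_j-d_id_j),\tag{7}$$

which is quadratic and supermodular by (5). The function $\Pi$ vanishes at consistent points. At any other point, the identity $a_i-2\sum_{j<i}a_j=K$ gives

$$\Pi=\sum_{i:\,e_i\ne0}\Big(a_i^2-2a_ie_i\sum_{j<i}a_je_j\Big)\ge\sum_{i:\,e_i\ne0}a_iK\ge K^2 .$$

Define

$$\Delta=2\sum_{ij\in G}(p_iq_j+q_ip_j)-2c+1-\Pi .$$

At a consistent point the sum is the size of the cut defined by $p$. At any other point $\Delta\le4m+1-K^2\le-1$. So $\Delta\ge1$ at the consistent points that define a cut with at least $c$ edges, and $\Delta\le-1$ everywhere else.

Let $A=2/(\gamma(1-\gamma))$. By Taylor's formula, there is a constant $C_\gamma$ such that

$$\big|A(1+z)^\gamma-(A+A\gamma z-z^2)\big|\le C_\gamma|z|^3\qquad\text{for }|z|\le\tfrac12 .\tag{8}$$

Let $L=NS^3$, where $N$ is a sufficiently large multiple of the denominators of $A$ and $A\gamma$, depending only on $\gamma$. Put

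$$w=L+Y,\qquad v=AL^2+A\gamma LY-Y^2+\Delta .$$

Both functions are integer-valued and have coefficients of polynomial size. The function $w$ is linear, and $v$ is quadratic and supermodular by (7). We have $|Y|\le S$ and $|\Delta|=O(S^2)$. Hence $N$ can be chosen so that $L\ge2S$, $L>C_\gamma S^3$, and $v$ has the sign of $A$ everywhere. In particular $w>0$.

If $0<\gamma<1$, then $A>0$ and (C4)–(C6) hold. If $\gamma<0$, then $A<0$ and (C4')–(C6') hold. Objective values can be compared by raising their absolute values to a fixed integer power. The instance is therefore admissible.

Apply (8) with $z=Y/L$ and multiply by $L^2$. This gives

$$\big|v-AL^{2-\gamma}w^\gamma-\Delta\big|\le C_\gamma S^3/L<1 .$$

Consequently $v/w^\gamma>AL^{2-\gamma}$ where $\Delta\ge1$, and $v/w^\gamma<AL^{2-\gamma}$ where $\Delta\le-1$. So $G$ has a cut with at least $c$ edges if and only if $\Delta\ge1$ at an optimal solution of (CFP). ∎

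The case $\gamma=-1$ complements the approximation scheme of [9].

**Proposition 8.** *Given a directed network with two nonnegative integer capacity functions, it is NP-hard to find a source–sink cut that minimizes the product of its two capacities.*

*Proof.* For $\gamma=-1$, the instance above asks for the minimum of $(-v)\,w$, and both factors are submodular of degree at most two. Use the identities

$$-x_ix_j=x_i(1-x_j)-x_i,\qquad -x_i=(1-x_i)-1$$

to write each factor as a constant plus a nonnegative combination of terms $x_i(1-x_j)$, $x_i$ and $1-x_i$. The two constants are $L^2-O(LS)$ and $L-S$, which are nonnegative for $N$ large enough.

Let $x_i=1$ mean that node $i$ is on the source side. The three kinds of terms correspond to an arc from $i$ to $j$, an arc from $i$ to the sink, and an arc from the source to $i$. The constant corresponds to an arc from the source to the sink. ∎

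These reductions use exponentially large numbers. This is to be expected, since instances with polynomially bounded values satisfy (C8a).

### 5.3 Extensions

- *Other objectives.* The argument of Proposition 2 applies to any quasiconvex function of $(v,w)$ that is increasing in $v$ and decreasing in $w$. Theorem 1 therefore holds for such objectives, provided that their values can be compared in polynomial time. An example is the minimization of a product of two positive integer-valued submodular functions, one of which is $(s,\kappa)$-monotone.

- *Constrained problems.* Section 3.3 uses only joins, meets, and the fact that a chain has at most $n+1$ elements. Proposition 4 thus holds on any sublattice of $B_n$, with drops taken inside the sublattice.

- *Exceptional variables.* Suppose that $B_n$ is a union of $\nu$ sublattices, on each of which some nontrivial combination of $v$ and $w$ is $(s,\kappa)$-monotone. Each point of $X^+$ defines a vertex for any of these sublattices that contains it, so $|X^+|\le2\nu((n+1)\kappa)^s$. For fixed $s$ and polynomial $\kappa$, the running time therefore stays polynomial if the hypothesis holds only after each assignment of some set of $O(\log n)$ variables. The algorithm does not need to know this set.

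## 6 Conclusion

Polynomial solvability of admissible instances of (CFP) does not require nested parametric solutions. It is enough that one combination of $v$ and $w$ has polynomially many drops, or that its drops can be covered by polynomially many intervals at each of a fixed number of scales. The exponent of $\kappa$ in the resulting bound is optimal in the sense of Theorem 2, and by Theorem 3 some assumption beyond admissibility is necessary unless P = NP.

Two questions remain open.

- Example 1 shows that the dependence on $n$ in Proposition 4 has the right order for $s=1$ with $\kappa\le n/2$, and for $s=2$ with $\kappa=1$. Is the factor $n^s$ needed for larger $s$?
- Definition 1 gives a sufficient condition. Can one characterize the families of linear functions $w$ for which $|X^+|$ is polynomially bounded for every supermodular $v$?
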